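\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Stabilization of a Cascaded ODE-Wave Equation with Matched
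Disturbances: A Necessary and Sufficient Condition on the ODE and Boundary
Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study output feedback stabilization of a linear ordinary differential
equation (ODE) driven by the displacements and velocities at both ends of a
string, whose boundary control is corrupted by an unknown disturbance. The
output is any vector of linear combinations of the ODE state and these four
traces. It is free of noise and the controller may differentiate it. We
prove that a given decay rate can be achieved if and only if two rank
conditions hold on a half-plane and one rational function is not
identically zero. Necessity holds for all causal controllers, already for
arbitrarily small bounded disturbances. For sufficiency we give two
controllers, each of which rejects every locally square integrable
disturbance. One is linear and implicit, and tolerates any continuous
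internal uncertainty. The other is adaptive, has finite gain at each time,
and tolerates any locally Lipschitz uncertainty. Within this class of
outputs, one scalar measurement is never enough, and every adequate output
can be compressed to two scalar signals. For almost every plant whose ODE
has dimension at least two, every decay rate is achieved with no sensor on
the string.
\end{abstract}

\section{Introduction}

A load moved through a cable or a drill string is naturally modeled by an
ordinary differential equation (ODE) in cascade with a wave equation.
Without disturbances, such cascades can be stabilized by backstepping
\cite{Krstic}. When a disturbance enters together with the control, sliding
mode and active disturbance rejection designs are available for a single
interconnection, by state feedback \cite{LiuWang} and by output feedback
\cite{ZhouGuoWu}.

For the wave equation alone, Feng and Guo \cite{FengGuo} introduced
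infinite-dimensional disturbance estimators. Zhou and Weiss
\cite{ZhouWeiss} obtained exponential stability of an unstable string from
its two boundary displacements, and pointed out that this set of
measurements is minimal; see also \cite{MeiZhou}. Humaloja and Paunonen
\cite{HP} recently gave sufficient conditions under which estimation by
inversion of the plant works for a class of abstract boundary control
systems with collocated inputs and outputs. If a bound on the disturbance
is known, multivalued sign feedback is an alternative \cite{GHP,CGP}, and
in \cite{GHP} it yields any decay rate for a wave equation.

The closest work is that of Mei and Tang \cite{MT}, who treat four
interconnections. We consider their plant with a general output:
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot X(t)=AX(t)+B_1w(0,t)+B_2w_t(0,t)+B_3w(1,t)+B_4w_t(1,t),\\
w_{tt}(x,t)=w_{xx}(x,t),\quad x\in(0,1),\ t>0,\\
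w_x(0,t)=0,\qquad w_x(1,t)=u(t)+F(t),\\
y(t)=CX(t)+D_1w(0,t)+D_2w_t(0,t)+D_3w(1,t)+D_4w_t(1,t).
\end{array}\right.
\end{equation}
Here $A\in\R^{n\times n}$, $B_j\in\R^n$, $C\in\R^{p\times n}$ and
$D_j\in\R^p$. The state is $S(t)=(X(t),w(\cdot,t),w_t(\cdot,t))$, in the
space $\mathbb X=\R^n\times H^1(0,1)\times L^2(0,1)$. The total disturbance
$F(t)=f(S(t))+d(t)$ consists of an unknown continuous function
$f:\mathbb X\to\R$ and an unknown signal $d$.

The main theorem of \cite{MT} (Theorem 3.3 there) concerns the output
\begin{equation}\label{MTout}
y(t)=\big(w_t(0,t),\,w(1,t),\,C_XX(t)\big).
\end{equation}
It assumes that $(A,C_X)$ is observable, that
$(A,B_1+AB_2+(\cosh A)(B_3+AB_4))$ is controllable, and that the spectrum
of $A$ avoids those of certain damped wave operators. It concludes that the
plant and its observer decay at some exponential rate while the disturbance
estimator stays bounded. This leaves open which measurements are needed and
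which rates are possible.

To answer these questions, put
\begin{align*}
B(\lambda)&=B_1+\lambda B_2+(B_3+\lambda B_4)\cosh\lambda,&
G_0(s)&=C(s-A)^{-1}(B_1+sB_2)+D_1+sD_2,\\
D(\lambda)&=D_1+\lambda D_2+(D_3+\lambda D_4)\cosh\lambda,&
G_1(s)&=C(s-A)^{-1}(B_3+sB_4)+D_3+sD_4.
\end{align*}
Thus $G_0$ and $G_1$ are the transfer functions from $w(0,\cdot)$ and
$w(1,\cdot)$ to $y$ when these traces are regarded as independent inputs.
Define
\begin{align*}
\Lambda_c&=\big\{\lambda\in\CC:\ \rank\big(\lambda-A,\ B(\lambda)\big)<n\big\},\\
\Lambda_o&=\Big\{\lambda\in\CC:\
\rank\begin{pmatrix}\lambda-A&-B(\lambda)\\ C&D(\lambda)\end{pmatrix}<n+1\Big\}.
\end{align*}
For $\gamma\ge0$ let $\CC_\gamma=\{\lambda:\re\lambda\ge-\gamma\}$. Our
condition is
\begin{equation}\tag{$\mathrm H_\gamma$}\label{H}
G_1\not\equiv0,\qquad \Lambda_c\cap\CC_\gamma=\varnothing,\qquad
\Lambda_o\cap\CC_\gamma=\varnothing .
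\end{equation}
Throughout, the output is free of noise and the controller may
differentiate it. The contributions are the following.

1) If \eqref{H} holds with $\gamma>0$, we make the plant and the whole
observer decay at rate $\gamma$ for every $d\in L^2_{\rm loc}[0,\infty)$,
with a bound independent of $f$ and $d$ (Theorem \ref{main}). This is done
by an implicit cancellation law, of the kind used in \cite{MT}, for every
continuous $f$. The hypotheses of \cite{MT} imply \eqref{H} for all
$\gamma$, even without the assumption on the spectra.

2) If $f$ is locally Lipschitz, of arbitrary growth, the implicit law can
be replaced by an explicit time-varying adaptive one. With an added sign
term, the adaptive gain stays bounded whenever $d$ is bounded. No bound on
$f$ or $d$ has to be known.

3) If \eqref{H} fails, no causal controller achieves
$e^{\gamma t}\|S(t)\|\to0$ for all initial states and disturbances, even
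when $f=0$ and $d$ is known to be small (Theorem \ref{iff}). This
determines the attainable rates exactly.

4) Among outputs of the form \eqref{plant}, a scalar one never suffices,
and any output that suffices can be reduced to two scalar signals (Theorem
\ref{two}). We also determine when the velocity sensor in \eqref{MTout} can
be dropped, and when the ODE state alone is enough (Corollaries
\ref{sensors} and \ref{generic}).

Section 2 constructs a state feedback. Section 3 develops the observer and
the output feedback controllers. Section 4 proves the converse and applies
it to the choice of sensors.

\section{State feedback without disturbance ($F(t)=0$)}

By a \emph{trajectory} we mean a finite-energy solution of \eqref{plant}
with an arbitrary locally square integrable flux $w_x(1,\cdot)=u+F$. By
d'Alembert's formula, its wave component is
\begin{equation}\label{dal}
w(x,t)=\tfrac12[a(t+x)+a(t-x)],\qquad
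a(t\pm x)=w(x,t)\pm\int_0^xw_t(s,t)\,ds,
\end{equation}
where $a$ is locally of class $H^1$. The second formula with $t=0$ gives
$a$ on $[-1,1]$, and the relation
$\dot a(t+1)-\dot a(t-1)=2w_x(1,t)$ continues it. Hence the state and the
output depend continuously, in $C([0,T];\mathbb X)$ and $L^2(0,T;\R^p)$, on
the initial state and the flux.

We have $a(t)=w(0,t)$ for $t\ge0$. Put $b(t)=w(1,t)$ for $t\ge0$ and
$c(t)=a(t+1)$ for $t\ge-2$. Then, for $t\ge0$,
\begin{equation}\label{abc}
c(t)=2b(t)-a(t-1),\qquad
u(t)+F(t)=\dot c(t)-\dot b(t)=\tfrac12[\dot c(t)-\dot c(t-2)].
\end{equation}
By \eqref{dal}, the map $c|_{[t-2,t]}\mapsto(w(\cdot,t),w_t(\cdot,t))$ is
an isomorphism from $H^1(t-2,t)$ onto $H^1(0,1)\times L^2(0,1)$, with
bounds independent of $t$.

We first move the control into the ODE. This step is Artstein's reduction
\cite{Artstein}, and it plays the part of the transformation in
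\cite[Section 2]{MT}. Let $P=B_1+AB_2$, $Q=B_3+AB_4$ and
$Z=X-B_2a-B_4b$. Then
\begin{equation}\label{Z}
\dot Z(t)=AZ(t)+Pc(t-1)+\tfrac12Q[c(t)+c(t-2)].
\end{equation}
Define
\begin{equation}\label{Y}
Y(t)=Z(t)+\int_{t-1}^te^{A(t-1-s)}Pc(s)\,ds
+\frac12\int_{t-2}^te^{A(t-2-s)}Qc(s)\,ds .
\end{equation}
On differentiating, the delayed terms cancel and we get
\begin{equation}\label{Ydot}
\dot Y=AY+\Gamma c,\qquad \Gamma=e^{-A}[P+(\cosh A)Q].
\end{equation}
The vector $\eta(t)=(Y(t),c(t))$ equals $\mathbb PS(t)$ for a bounded
operator $\mathbb P:\mathbb X\to\R^{n+1}$, and
\[
\dot\eta=\mathbf A\eta+\mathbf b\,\dot c,\qquad
\mathbf A=\begin{pmatrix}A&\Gamma\\0&0\end{pmatrix},\qquad
\mathbf b=\begin{pmatrix}0\\1\end{pmatrix}.
\]

For a function $g$ on $[0,T)$, where $T\le\infty$, we write
$\|g\|_\gamma^2=\int_0^Te^{2\gamma t}|g(t)|^2dt$. The letter $M$ denotes
constants that depend only on the matrices of \eqref{plant}, on $\gamma$
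and on the design matrices.

\begin{theorem}\label{state}
(i) The set of uncontrollable eigenvalues of $(\mathbf A,\mathbf b)$ is
$\Lambda_c$.

(ii) Let $\gamma>0$ and $\Lambda_c\cap\CC_\gamma=\varnothing$. Choose a row
vector $K$ such that $\mathbf A+\mathbf bK+\gamma I$ is Hurwitz. Then every
trajectory on $[0,T)$ satisfies
\begin{equation}\label{iss}
\sup_{0\le t<T}e^{\gamma t}\|S(t)\|+\|\dot c\|_\gamma
\le M\big(\|S(0)\|+\|\dot c-K\eta\|_\gamma\big).
\end{equation}
In particular, if $F=0$, the feedback $u=K\mathbb PS(t)-w_t(1,t)$ gives
$\|S(t)\|\le Me^{-\gamma t}\|S(0)\|$.
\end{theorem}

\begin{proof}
(i) A left eigenvector of $\mathbf A$ that annihilates $\mathbf b$ is a row
$(\psi,0)$ with $\psi\ne0$, $\psi A=\lambda\psi$ and $\psi\Gamma=0$. When
$\psi A=\lambda\psi$, we have $\psi\Gamma=e^{-\lambda}\psi B(\lambda)$.
This proves (i), and hence the existence of $K$ in (ii).

(ii) Let $r=\dot c-K\eta$ and $N=\|S(0)\|+\|r\|_\gamma$. The function
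$e^{\gamma t}\eta$ solves a linear ODE with Hurwitz matrix and input
$\mathbf be^{\gamma t}r$. Therefore
$\sup_te^{\gamma t}|\eta(t)|+\|\eta\|_\gamma\le MN$. Since
$\dot c=K\eta+r$ and $c$ is a component of $\eta$,
\[
\int_{-2}^Te^{2\gamma s}\big(c(s)^2+\dot c(s)^2\big)\,ds\le MN^2 .
\]
It follows that $e^{\gamma t}\|c\|_{H^1(t-2,t)}\le MN$. Solving \eqref{Y}
for $X$ gives $\|S(t)\|\le M(|Y(t)|+\|c\|_{H^1(t-2,t)})$, which proves
\eqref{iss}. By \eqref{abc}, the stated feedback with $F=0$ is equivalent
to $r=0$.
\end{proof}

\begin{remark}
The proof of (i) shows that $\Lambda_c=\varnothing$ if and only if
$(A,P+(\cosh A)Q)$ is controllable, which is the controllability hypothesis
of \cite{MT}. Formula \eqref{Y} needs no separation of spectra.
\end{remark}

\section{Output feedback with disturbance ($F(t)\ne0$)}

We regard the ODE as a sensor for the two ends of the string. With
$\xi=(X,a,b)\in\R^{n+2}$ and $v=(\dot a,\dot b)$, every trajectory
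satisfies
\begin{equation}\label{xi}
\dot\xi=\cA\xi+\cB v,\qquad y=\cC\xi+\cD v,
\end{equation}
where
\[
\cA=\begin{pmatrix}A&B_1&B_3\\0&0&0\\0&0&0\end{pmatrix},\quad
\cB=\begin{pmatrix}B_2&B_4\\1&0\\0&1\end{pmatrix},\quad
\cC=(C,D_1,D_3),\quad \cD=(D_2,D_4).
\]
The transfer function of \eqref{xi} is $s^{-1}(G_0(s),G_1(s))$. This system
has two unknown inputs, although the plant has only one. We shall see that
$(\mathrm H_0)$ nevertheless forces it to be left invertible. The reason is
the following property of $\cosh$.

\begin{lemma}\label{cosh}
For every rational function $R$, the equation $\cosh s=R(s)$ has infinitely
many roots with $\re s\ge0$.
\end{lemma}

\begin{proof}
Write $R=R_1/R_2$ with polynomials of degree at most $l$, and let
$g=\cosh-R$. Let $k$ be any integer so large that $R_2$ has no zero in
\[
\Sigma_k=\{s:\ \re s\ge0,\ k\pi\le\im s\le(k+6l+4)\pi\}.
\]
It suffices to show that $g$ vanishes somewhere in $\Sigma_k$. Suppose it
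does not. Then the change of $\arg g$ around the rectangle
$\Sigma_k\cap\{\re s\le\ell\}$ is zero for every $\ell>0$.

On the left, top and bottom sides, $\cosh s$ is real, so that
$\im g=-\im(R_1\overline{R_2})/|R_2|^2$. Along each of these sides the
numerator is a real polynomial of degree at most $2l$ in the arc length. If
it vanishes identically, then $g$ is real and nonzero there, and $\arg g$
is constant. Otherwise the side splits into at most $2l+1$ segments on each
of which $\im g$ does not change sign, and $\arg g$ changes by at most
$\pi$ on each segment. The three sides therefore contribute at most
$(6l+3)\pi$ in absolute value.

On the right side, $g(s)=\frac12e^s(1+o(1))$ uniformly as $\ell\to\infty$.
This side contributes $(6l+4)\pi+o(1)$, which is a contradiction for large
$\ell$.
\end{proof}

To invert \eqref{xi} we use the classical structure algorithm
\cite{Silverman,Molinari}, in the following form. Start from
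$(y_0,\cC_0,\cD_0)=(y,\cC,\cD)$. Let $\Pi_k$ be the orthogonal projection
onto $(\operatorname{Ran}\cD_k)^\perp$, and set
\begin{equation}\label{alg}
y_{k+1}=\begin{pmatrix}y\\ \frac d{dt}(\Pi_ky_k)\end{pmatrix},\quad
\cC_{k+1}=\begin{pmatrix}\cC\\ \Pi_k\cC_k\cA\end{pmatrix},\quad
\cD_{k+1}=\begin{pmatrix}\cD\\ \Pi_k\cC_k\cB\end{pmatrix}.
\end{equation}
By induction, $y_k=\cC_k\xi+\cD_kv$ and $\Pi_ky_k=\Pi_k\cC_k\xi$. Thus only
signals that are locally of class $H^1$ are differentiated, and no extra
smoothness of the initial state or of $d$ is needed.

\begin{lemma}\label{inv}
Suppose that $G_1\not\equiv0$ and $\Lambda_o\cap\CC_0=\varnothing$. Then
$G_0$ and $G_1$ are linearly independent over the field $\R(s)$, and
$\cD_m$ is injective for some $m\le n+2$.
\end{lemma}

\begin{proof}
If $G_0$ and $G_1$ were dependent, then $G_0=-RG_1$ for a scalar rational
function $R$, because $G_1\not\equiv0$. By Lemma \ref{cosh},
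$G_0(\lambda)+G_1(\lambda)\cosh\lambda=0$ for some $\lambda\in\CC_0$ that
is not an eigenvalue of $A$. Then $((\lambda-A)^{-1}B(\lambda),1)$ is a
null vector of the matrix defining $\Lambda_o$, a contradiction.

Let $V_{-1}=\R^{n+2}$ and $V_k=\ker\Pi_k\cC_k$. From \eqref{alg}, for
$k\ge0$,
\begin{align*}
V_k&=\{\zeta:\ \cC\zeta+\cD v=0\text{ and }\cA\zeta+\cB v\in V_{k-1}
\text{ for some }v\in\R^2\},\\
\ker\cD_k&=\{v:\ \cD v=0,\ \cB v\in V_{k-1}\}.
\end{align*}
The spaces $V_k$ decrease, by induction, so $V_m=V_{m-1}=:V$ for some
$0\le m\le n+2$. Choosing a suitable $v$ for each vector of a basis of $V$,
we obtain a matrix $\Phi$ with $(\cA+\cB\Phi)V\subset V$ and
$(\cC+\cD\Phi)V=0$. Let $v_0\in\ker\cD_m$. For large real $s$ put
\[
\zeta(s)=(s-\cA-\cB\Phi)^{-1}\cB v_0\in V,\qquad v(s)=v_0+\Phi\zeta(s).
\]
Then $(s-\cA)\zeta(s)=\cB v(s)$ and $\cC\zeta(s)+\cD v(s)=0$. Hence
$(G_0(s),G_1(s))v(s)=0$, and independence gives $v(s)\equiv0$. Letting
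$s\to\infty$ yields $v_0=0$.
\end{proof}

In the rest of this section the hypotheses of Lemma \ref{inv} are in force.
Fix $m$ and a matrix $L$ with $L\cD_m=I_2$, and put
\[
q=Ly_m,\qquad E=L\cC_m,\qquad \cA_E=\cA-\cB E,\qquad \cC_E=\cC-\cD E.
\]
The signal $q=v+E\xi$ is computed causally from $y$. System \eqref{xi}
becomes
\begin{equation}\label{known}
\dot\xi=\cA_E\xi+\cB q,\qquad y-\cD q=\cC_E\xi ,
\end{equation}
whose input is known. The pair $(\cA_E,\cC_E)$ need not be detectable, but
the string supplies one more output. Indeed, \eqref{abc} gives
\begin{equation}\label{string}
a(t)+a(t-2)-2b(t-1)=0,\qquad t\ge1,
\end{equation}
and \eqref{known} gives, for $t\ge\tau$,
\begin{equation}\label{back}
\xi(t-\tau)=e^{-\tau\cA_E}\xi(t)-J_\tau(t),\qquad
J_\tau(t)=\int_{t-\tau}^te^{\cA_E(t-\tau-s)}\cB q(s)\,ds .
\end{equation}
Let $e_a$ and $e_b$ be the rows that select the last two components of
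$\xi$. For $t\ge2$, identity \eqref{string} reads $\cN\xi(t)=z(t)$, where
\[
\cN=e_a(I+e^{-2\cA_E})-2e_be^{-\cA_E},\qquad z=e_aJ_2-2e_bJ_1 .
\]
This suggests the observer
\begin{equation}\label{obs}
\dot{\wh\xi}=\cA_E\wh\xi+\cB q+H_1(\cC_E\wh\xi+\cD q-y)+H_2(\cN\wh\xi-z),
\qquad \wh\xi=(\wh X,\wh a,\wh b).
\end{equation}
Its state, memory included, is
\[
\Xi(t)=\big(\wh\xi(t+\cdot),q(t+\cdot)\big)
\in H^1(-3,0;\R^{n+2})\times L^2(-2,0;\R^2),
\]
and $\Xi(0)$ is arbitrary. We estimate the plant state and the total
disturbance by
\begin{equation}\label{est}
\begin{aligned}
\wh c(t)&=2\wh b(t)-\wh a(t-1),&
\wh w(x,t)&=\tfrac12[\wh c(t-1+x)+\wh c(t-1-x)],\\
\wh S&=(\wh X,\wh w,\wh w_t),&
\wh F&=\dot{\wh c}-\dot{\wh b}-u .
\end{aligned}
\end{equation}
The derivatives in $\wh F$ are read from the right side of \eqref{obs} and
from the memory. A tilde denotes an estimate minus the true value, and
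$N_0=\|S(0)\|+\|\Xi(0)\|$.

\begin{theorem}\label{observer}
Suppose that $G_1\not\equiv0$ and $\Lambda_o\cap\CC_0=\varnothing$.

(i) The set $\Lambda_o$ consists of the eigenvalues of $\cA_E$ that have an
eigenvector in $\ker\cC_E\cap\ker\cN$. In particular, it is finite.

(ii) Let $\gamma>0$ and $\Lambda_o\cap\CC_\gamma=\varnothing$. Choose
$H_1,H_2$ such that $\cA_E+H_1\cC_E+H_2\cN+\gamma I$ is Hurwitz. Along
every trajectory, the errors $\wt\xi$, $\wt c$, $\wt S$ and $\wt F$ agree
with functions that are defined for all $t\ge0$ and depend only on $S(0)$
and $\Xi(0)$. For some $\gamma_1>\gamma$, these satisfy
\begin{align}
|\wt\xi(t)|+|\dot{\wt\xi}(t)|+\|\wt c\|_{H^1(t-2,t)}+\|\wt S(t)\|
&\le MN_0e^{-\gamma_1t}\quad\text{for }t\ge0,\label{err}\\
|\wt F(t)|&\le MN_0e^{-\gamma_1t}\quad\text{for a.e. }t\ge1,\label{errF}
\end{align}
and $\|\wt F\|_{L^2(0,1)}\le MN_0$.
\end{theorem}

\begin{proof}
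(i) If $\zeta=(X_0,\alpha,\beta)$ satisfies $\cA_E\zeta=\lambda\zeta$, then
\begin{equation}\label{Nz}
\cN\zeta=2e^{-\lambda}(\alpha\cosh\lambda-\beta).
\end{equation}
Suppose also that $\zeta\ne0$, $\cC_E\zeta=0$ and $\cN\zeta=0$. Then
$\beta=\alpha\cosh\lambda$, so $(X_0,\alpha)\ne0$. With $v=-E\zeta$ we have
\begin{equation}\label{zero}
\lambda\zeta=\cA\zeta+\cB v,\qquad \cC\zeta+\cD v=0 .
\end{equation}
The last two rows of the first equation give $v=\lambda(\alpha,\beta)$.
The remaining equations say that
\begin{equation}\label{null}
(\lambda-A)X_0=\alpha B(\lambda),\qquad CX_0+\alpha D(\lambda)=0 .
\end{equation}
Thus $\lambda\in\Lambda_o$.

Conversely, let $(X_0,\alpha)\ne0$ satisfy \eqref{null}. Then
$\zeta=(X_0,\alpha,\alpha\cosh\lambda)$ and
$v=\lambda(\alpha,\alpha\cosh\lambda)$ satisfy \eqref{zero}. If
$\cC_k\zeta+\cD_kv=0$, then
$\Pi_k\cC_k(\cA\zeta+\cB v)=\lambda\Pi_k\cC_k\zeta=0$, and so
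$\cC_{k+1}\zeta+\cD_{k+1}v=0$. By induction $\cC_m\zeta+\cD_mv=0$, whence
$v=-E\zeta$. Now \eqref{zero} gives $\cA_E\zeta=\lambda\zeta$ and
$\cC_E\zeta=0$, and \eqref{Nz} gives $\cN\zeta=0$.

(ii) The gains exist by (i) and the Hautus test. Subtracting \eqref{known}
from \eqref{obs}, we find
\begin{equation}\label{erreq}
\dot{\wt\xi}=(\cA_E+H_1\cC_E+H_2\cN)\wt\xi+H_2\chi,\qquad \chi=\cN\xi-z .
\end{equation}
Let $\xi^-=(X^-,a^-,b^-)$ solve $\dot\xi^-=\cA_E\xi^-+\cB q$ on $[-2,0]$,
with $\xi^-(0)=\xi(0)$ and with $q$ taken from $\Xi(0)$. If $\xi$ is
continued to negative times by $\xi^-$, then \eqref{back} holds for all
$t\ge0$ and $\tau=1,2$. Together with \eqref{string}, this gives
\[
\chi(t)=\begin{cases}
a(t)+a^-(t-2)-2b^-(t-1),&0\le t\le1,\\
a^-(t-2)-a(t-2),&1\le t\le2,\\
0,&t\ge2.
\end{cases}
\]
Only values of $a$ on $[-1,1]$ occur here. Hence $\chi$ is determined by
the initial data, and $|\chi|\le MN_0$. Equation \eqref{erreq} now gives
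the assertions about $\wt\xi$.

The restrictions $\wt a|_{[-1,0]}$ and $\wt c|_{[-2,0]}$ are also
determined by the initial data, and their $H^1$ norms are at most $MN_0$.
For $t\ge0$, \eqref{abc} and \eqref{est} give
\[
\wt c(t)=2\wt b(t)-\wt a(t-1),\qquad
\wt F(t)=\dot{\wt b}(t)-\dot{\wt a}(t-1).
\]
Since $\|\wt S(t)\|\le M(|\wt X(t)|+\|\wt c\|_{H^1(t-2,t)})$, the other
assertions follow.
\end{proof}

We now insert the estimates into the feedback of Theorem \ref{state} and
add a compensating term $\nu$:
\begin{equation}\label{u}
u=K\mathbb P\wh S-\dot{\wh b}+\nu .
\end{equation}
The signal
\[
\sigma=\dot{\wh c}-K\mathbb P\wh S
\]
is computed causally from $y$ and $\Xi(0)$, without using $u$. We consider
two choices of $\nu$. The first is the usual cancellation law
\begin{equation}\label{lin}
\nu=-\wh F .
\end{equation}
The second has parameters $\kappa_0\ge1$ and $\theta\ge0$:
\begin{equation}\label{ada}
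\nu\in-(\kappa-1)\sigma-\theta\kappa\Sign\sigma,\qquad
\kappa(t)=\Big(\frac1{\kappa_0}-\int_0^te^{2\gamma s}\sigma(s)^2ds\Big)^{-1}.
\end{equation}
Here $\Sign\sigma=\{\sigma/|\sigma|\}$ for $\sigma\ne0$ and
$\Sign0=[-1,1]$. A solution is required to keep the bracket in \eqref{ada}
positive. For $\theta=0$ the law is explicit and single-valued. The idea of
a gain that becomes singular at a prescribed error level comes from funnel
control \cite{IRS} and from barrier function sliding mode control
\cite{Obeid}. In \eqref{ada} the barrier is placed on a weighted integral
of the error.

\begin{theorem}\label{main}
Let $\gamma>0$, assume \eqref{H}, and choose $K,H_1,H_2$ as in Theorems
\ref{state} and \ref{observer}. Let $d\in L^2_{\rm loc}[0,\infty)$.
Consider the closed loop \eqref{plant}, \eqref{obs}, \eqref{u} in either of
the following cases:

(a) $f$ is continuous and $\nu$ is given by \eqref{lin};

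(b) $f$ is Lipschitz near each point of $\mathbb X$ and $\nu$ is given by
\eqref{ada}.

\noindent
For all $S(0)$ and $\Xi(0)$ there is a unique solution, with
$S\in C([0,\infty);\mathbb X)$ and $u\in L^2_{\rm loc}[0,\infty)$. It
satisfies
\begin{equation}\label{decay}
\sup_{t\ge0}e^{\gamma t}\big(\|S(t)\|+\|\wh S(t)\|+\|\Xi(t)\|\big)
+\|u+F\|_\gamma\le M\big(\|S(0)\|+\|\Xi(0)\|+\mu\big),
\end{equation}
where $\mu=0$ in case (a) and $\mu=\kappa_0^{-1/2}$ in case (b). The
constant $M$ does not depend on $f$, $d$, $\kappa_0$ or $\theta$.

In case (b), $\kappa(t)$ is finite for every $t$, and $|\nu|\le|\wh F|$
almost everywhere. If moreover $\theta>0$ and $d\in L^\infty(0,\infty)$,
then $\kappa$ is bounded on $[0,\infty)$.
\end{theorem}

\begin{proof}
Fix the initial data. By Theorem \ref{observer}, the functions $\wt F$ and
$h=K\mathbb P\wt S-\dot{\wt c}$ are the same for all trajectories with
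these data. Summing \eqref{err} over unit intervals gives
$\|h\|_\gamma\le MN_0$. Along each such trajectory,
\begin{equation}\label{rsig}
\dot c-K\eta=\sigma+h .
\end{equation}

\emph{Step 1: $\sigma$ parametrizes the trajectories.} Given any
$\sigma\in L^2(0,T)$ with $T<\infty$, solve
\[
\dot\eta=(\mathbf A+\mathbf bK)\eta+\mathbf b(\sigma+h),\qquad
\eta(0)=\mathbb PS(0).
\]
The last component of $\eta$ continues $c$ from $[-2,0]$ to $[-2,T]$. This
defines $w$ by \eqref{dal} and $X$ by the ODE in \eqref{plant}. Call the
resulting trajectory $S[\sigma]$. By uniqueness for \eqref{Ydot},
$\mathbb PS[\sigma]=\eta$. By \eqref{rsig}, $S[\sigma]$ is therefore the
only trajectory with the given initial data along which
$\dot{\wh c}-K\mathbb P\wh S$ equals $\sigma$. It solves \eqref{plant} with
the control
\[
u=w_x(1,\cdot)-f(S[\sigma])-d\in L^2(0,T).
\]
The map $\sigma\mapsto S[\sigma]$ is causal. Applying \eqref{iss} to a
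difference of trajectories gives
\begin{equation}\label{lip}
\sup_{0\le t\le T}\|S[\sigma_1](t)-S[\sigma_2](t)\|
\le M\|\sigma_1-\sigma_2\|_\gamma .
\end{equation}
Finally, \eqref{est} and \eqref{u} give
\begin{equation}\label{nu}
\nu=\sigma-\wh F,\qquad \wh F=f(S[\sigma])+d+\wt F .
\end{equation}

\emph{Step 2: case (a).} By \eqref{nu}, law \eqref{lin} holds exactly when
$\sigma=0$. So $S[0]$ is the unique solution, and it exists for all time.

\emph{Step 3: local solutions in case (b).} By \eqref{nu}, the inclusion in
\eqref{ada} says that $\wh F/\kappa\in\sigma+\theta\Sign\sigma$. The
formula for $\kappa$ says that
$\dot\kappa=e^{2\gamma t}\kappa^2\sigma^2$ and $\kappa(0)=\kappa_0$. Hence
\eqref{ada} is equivalent to
\begin{equation}\label{solved}
\sigma=\sgn(\wh F)\big(|\wh F|/\kappa-\theta\big)_+,\qquad
\dot\kappa=e^{2\gamma t}\big(|\wh F|-\theta\kappa\big)_+^2,\qquad
\kappa(0)=\kappa_0 .
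\end{equation}

Suppose that a solution is given on $[0,t_0]$, $t_0\ge0$, with
$\sigma\in L^2(0,t_0)$ and $\kappa(t_0)<\infty$. For $0<\delta\le1$ put
$I=[t_0,t_0+\delta]$ and
\[
\mathcal U=\{\varphi\in C(I):\ |\varphi-f(S(t_0))|\le1\},\qquad
\bar g=1+|f(S(t_0))|+|d+\wt F|\in L^2(t_0,t_0+1).
\]
For $\varphi\in\mathcal U$, replace $\wh F$ by $\varphi+d+\wt F$ in
\eqref{solved} on $I$. For $\kappa\ge1$, the right side of the differential
equation lies between $0$ and $e^{2\gamma t}\bar g^2$. It is Lipschitz in
$(\varphi,\kappa)$ with the integrable constant
$2(1+\theta)e^{2\gamma t}\bar g$. So there is a unique absolutely
continuous solution $\kappa_\varphi\ge1$ on $I$ that starts at
$\kappa(t_0)$. By Gronwall's inequality,
\[
\|\kappa_{\varphi_1}-\kappa_{\varphi_2}\|_\infty
\le M'\|\varphi_1-\varphi_2\|_\infty ,
\]
with $M'$ independent of $\delta$. The first formula in \eqref{solved},
which is a $1$-Lipschitz function of $\wh F/\kappa$, then defines a
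continuation $\sigma_\varphi$ of $\sigma$. On $I$ it satisfies
\[
|\sigma_\varphi|\le\bar g,\qquad
|\sigma_{\varphi_1}-\sigma_{\varphi_2}|
\le(1+M')\,\bar g\,\|\varphi_1-\varphi_2\|_\infty .
\]

Now $\|\bar g\|_{L^2(I)}\to0$ as $\delta\to0$. Use \eqref{lip} to compare
$\sigma_\varphi$ with the continuation of $\sigma$ by zero. This shows that
$\sup_{t\in I}\|S[\sigma_\varphi](t)-S(t_0)\|\to0$ as $\delta\to0$,
uniformly in $\varphi\in\mathcal U$. Since $f$ is Lipschitz near $S(t_0)$,
a second use of \eqref{lip} shows that
$\varphi\mapsto f(S[\sigma_\varphi])|_I$ is a contraction of $\mathcal U$
into itself for small $\delta$. Its fixed point continues the solution to
$I$. Every continuation has $f(S)|_I\in\mathcal U$ for small $\delta$, so
the continuation is unique.

\emph{Step 4: global solutions in case (b).} On the maximal interval
$[0,T)$, positivity of the bracket in \eqref{ada} gives
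$\|\sigma\|_\gamma\le\kappa_0^{-1/2}$. Suppose that $T<\infty$. Then
$\sigma\in L^2(0,T)$, so $S[\sigma]$ is continuous on the closed interval
$[0,T]$ and $f(S[\sigma])$ is bounded there. Thus $\wh F\in L^2(0,T)$, and
\eqref{solved} gives
$\kappa(T-)\le\kappa_0+\|\wh F\|_\gamma^2<\infty$. Step 3 then continues
the solution beyond $T$, a contradiction.

\emph{Step 5: estimates.} In both cases $\|\sigma\|_\gamma\le\mu$. By
\eqref{iss} and \eqref{rsig},
\[
\sup_{t\ge0}e^{\gamma t}\|S(t)\|+\|\dot c\|_\gamma\le M(N_0+\mu).
\]
By \eqref{abc}, $u+F$ and the components of $v$ are linear combinations of
$\dot c(t)$, $\dot c(t-1)$ and $\dot c(t-2)$. Hence
$\|u+F\|_\gamma+\|v\|_\gamma\le M(N_0+\mu)$. The bounds for $\wh S$ and
$\Xi$ follow from \eqref{err} and the relations
\[
|\xi|\le M\|S\|,\qquad \dot\xi=\cA\xi+\cB v,\qquad q=v+E\xi,\qquad
\wh\xi=\xi+\wt\xi,\qquad \wh S=S+\wt S .
\]
This proves \eqref{decay}.

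In case (b), \eqref{solved} shows that $\sigma$ lies between $0$ and
$\wh F$, so $|\nu|\le|\wh F|$ by \eqref{nu}. Let $\theta>0$ and let $d$ be
bounded. The function $f(S(t))$ is continuous and tends to $f(0)$. By
\eqref{errF}, $\bar F=\|\wh F\|_{L^\infty(1,\infty)}$ is therefore finite.
By \eqref{solved}, $\dot\kappa(t)=0$ for almost every $t\ge1$ with
$\theta\kappa(t)\ge\bar F$. Hence
$\kappa\le\max\{\kappa(1),\bar F/\theta\}$.
\end{proof}

\begin{remark}
Under the hypotheses of \cite{MT}, Corollary \ref{sensors}(i) below shows
that Theorem \ref{main} applies to \eqref{MTout} with every $\gamma>0$. One
can take $q=(w_t(0,t),\frac d{dt}w(1,t))$ and $E=0$, so that only $w(1,t)$
is differentiated. The estimator of \cite{MT} differentiates the same
signal, since it returns the Neumann trace of a wave equation whose
Dirichlet datum contains $w(1,t)$. Thus case (a) strengthens
\cite[Theorem 3.3]{MT} for the same sensors: the rate is arbitrary, no
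separation of spectra or compatibility of the initial data is needed, and
the whole observer state decays, even if $d$ is unbounded.
\end{remark}

\begin{remark}
In \eqref{u} with \eqref{lin}, the control appears on both sides with
coefficient one. The law amounts to the constraint $\sigma=0$, and $u$ is
determined only through the closed loop. The cancellation law of \cite{MT}
has the same feature. Case (b) shows that exponential rejection does not
depend on such a singular loop.
\end{remark}

\section{Necessity and the choice of measurements}

For the converse we allow a very large class of controllers. A \emph{causal
controller} is a family of sets
$\mathcal K_T\subset L^2(0,T;\R^p\times\R)$, $T>0$, such that restriction
maps $\mathcal K_T$ into $\mathcal K_{T'}$ for $T'<T$. A closed-loop
solution on $[0,T]$ is a solution $(S,u)$ of \eqref{plant} with
$(y,u)\in\mathcal K_T$. A global solution is one that is a closed-loop
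solution on every $[0,T]$. This covers nonlinear, time-varying,
infinite-dimensional, set-valued and implicit laws. In particular, it
covers those of Section 3 with a fixed $\Xi(0)$.

\begin{definition}\label{admit}
The output $y$ \emph{admits the rate} $\gamma\ge0$ if there are a causal
controller and an $\varepsilon>0$ such that, for $f=0$ and every $d$ with
$\|d\|_{L^\infty(0,\infty)}\le\varepsilon$:

(i) a global solution starts from each state in $\mathbb X$, and each
closed-loop solution on an interval $[0,T]$ extends to a global one;

(ii) each global solution satisfies $e^{\gamma t}\|S(t)\|\to0$ as
$t\to\infty$.
\end{definition}

\begin{theorem}\label{iff}
The output of \eqref{plant} admits the rate $\gamma\ge0$ if and only if
\eqref{H} holds. Thus no rate is admitted when $(\mathrm H_0)$ fails. When
$(\mathrm H_0)$ holds, the set $\Lambda_c\cup\Lambda_o$ is finite, and the
admitted rates form the interval $[0,\gamma^*)$, where
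\[
\gamma^*=\min\{-\re\lambda:\ \lambda\in\Lambda_c\cup\Lambda_o\},\qquad
\min\varnothing=\infty .
\]
\end{theorem}

\begin{proof}
The set $\Lambda_c$ consists of eigenvalues of $A$, and $\Lambda_o$ is
finite under $(\mathrm H_0)$ by Theorem \ref{observer}(i). Hence \eqref{H}
implies $(\mathrm H_{\gamma'})$ for some $\gamma'>\gamma$, and Theorem
\ref{main} gives sufficiency. For necessity, fix a controller and an
$\varepsilon$ as in Definition \ref{admit}.

\emph{Step 1: uncontrollable modes.} Let
$\lambda\in\Lambda_c\cap\CC_\gamma$. There is a row $\psi\ne0$ with
$\psi A=\lambda\psi$ and $\psi\Gamma=0$. By \eqref{Ydot},
$\psi Y(t)=e^{\lambda t}\psi Y(0)$ along every trajectory. Start with
$w(\cdot,0)=w_t(\cdot,0)=0$ and $\psi X(0)\ne0$. Since $|Y|\le M\|S\|$,
property (ii) fails.

\emph{Step 2: hidden modes that do not grow.} Let
$\lambda\in\Lambda_o\cap\CC_\gamma$, and let $(X_0,\alpha)\ne0$ satisfy
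\eqref{null}. The functions
\[
X_*(t)=\re(e^{\lambda t}X_0),\qquad
w_*(x,t)=\re(\alpha e^{\lambda t}\cosh\lambda x)
\]
form a trajectory $S_*$ on the whole real line, with zero output and flux
$g_*(t)=\re(\alpha\lambda e^{\lambda t}\sinh\lambda)$. After multiplying
$(X_0,\alpha)$ by a complex number, we may assume that $\|S_*(0)\|=1$.

Suppose that $\re\lambda\le0$. Then $g_*$ is bounded on $[0,\infty)$. Let
$(S,u)$ be a global solution for $d=0$. For small $\delta>0$, the pair
$(S+\delta S_*,u)$ is a global solution for the admissible disturbance
$\delta g_*$, because it has the same output. So (ii) gives
$e^{\gamma t}S_*(t)\to0$. This is impossible, since
$\re\lambda\ge-\gamma$ and $e^{-t\re\lambda}S_*(t)$ is periodic and not
identically zero.

\emph{Step 3: a hidden trajectory in the remaining cases.} It remains to
exclude that $\Lambda_o$ contains a point with $\re\lambda>0$, and that
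$G_1\equiv0$. We claim that in both cases there is a trajectory $S_*$ on
$(-\infty,0]$, with zero output and flux $g_*$, such that
\begin{equation}\label{hidden}
\|S_*(0)\|=1,\qquad \|S_*(t)\|+|g_*(t)|\le M_*e^{\rho t}\quad(t\le0)
\end{equation}
for some $M_*,\rho>0$. In the first case, take the trajectory of Step 2.

If $G_1\equiv0$, choose a smooth function $a_*$ that vanishes on
$(-\infty,0]$ but not identically on $(0,1)$. Define $w_*$ by the first
formula in \eqref{dal}, so that $w_*=0$ for $t\le-1$. Let $X_*$ solve the
ODE with $X_*=0$ for $t\le-1$. For $t\le0$ we have $w_*(0,t)=0$. The output
is then the response from rest to $w_*(1,\cdot)$ of a system with transfer
function $G_1$, and hence it is zero. Since $S_*(0)\ne0$, scaling gives
\eqref{hidden}.

\emph{Step 4: a disturbance that defeats the controller.} Choose $\tau>0$
with $M_*\sum_{j\ge1}e^{-\rho j\tau}\le\frac14$. Put $t_k=k\tau$ and
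$\delta=\varepsilon/(M_*+1)$. Let $(S^0,u^0)$ be a global solution for
$d^0=0$. Given a global solution $(S^{k-1},u^{k-1})$ for $d^{k-1}$, the
triangle inequality allows us to choose $\beta_k\in\{0,1\}$ with
\[
\|S^{k-1}(t_k)+\delta\beta_kS_*(0)\|\ge\delta/2 .
\]
Set $d^k=d^{k-1}+\delta\beta_kg_*(\cdot-t_k)\mathbf 1_{[0,t_k]}$. By
\eqref{hidden},
$|d^k|\le\delta M_*\sum_{j\ge0}e^{-\rho j\tau}\le\varepsilon$. On
$[0,t_k]$, the pair
\[
\big(S^{k-1}+\delta\beta_kS_*(\cdot-t_k),\ u^{k-1}\big)
\]
is a closed-loop solution for $d^k$, because neither the output nor the
control has changed. By (i), it extends to a global solution $(S^k,u^k)$
for $d^k$.

For $j\ge k$, the control and the output of $(S^j,u^j)$ on $[0,t_k]$ do not
depend on $j$. On this interval, $S^j$ and $d^j$ converge uniformly to
\[
S=S^k+\delta\sum_{j>k}\beta_jS_*(\cdot-t_j),\qquad
d=d^k+\delta\sum_{j>k}\beta_jg_*(\cdot-t_j).
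\]
By continuous dependence on the initial state and the flux, the limit
solves \eqref{plant} with that same control and output. It is therefore a
global solution, for a disturbance with $|d|\le\varepsilon$. But
$\|S(t_k)\|\ge\delta/2-\delta/4$ for every $k\ge1$, which contradicts (ii).
\end{proof}

In particular, mere convergence to zero under small bounded disturbances
already implies that the conclusions of Theorem \ref{main} hold for some
$\gamma>0$. We next count the sensors.

\begin{theorem}\label{two}
(i) If $p=1$, the output of \eqref{plant} admits no rate, not even
$\gamma=0$, whatever the matrices $A,B_j,C,D_j$ are.

(ii) If $y$ admits the rate $\gamma$, so does $Wy$ for Lebesgue almost
every $W\in\R^{2\times p}$. If $y$ admits every rate, so does $Wy$ for
almost every $W$.
\end{theorem}

\begin{proof}
(i) By Theorem \ref{iff} and Lemma \ref{inv}, an output that admits a rate
gives two independent vectors $G_0,G_1\in\R(s)^p$. Hence $p\ge2$.

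(ii) For $\lambda\in\CC_\gamma$, the matrix $(\lambda-A,-B(\lambda))$ has
rank $n$. Its kernel is spanned by
$(\adj(\lambda-A)B(\lambda),\det(\lambda-A))$. This vector is nonzero
because, by Cramer's rule, its entries are the maximal minors up to sign.
Define the entire function
\[
\Delta(\lambda)=C\adj(\lambda-A)B(\lambda)+\det(\lambda-A)D(\lambda).
\]
By \eqref{H}, $\Delta$ has no zero in $\CC_\gamma$. The output $Wy$
satisfies \eqref{H} if and only if $WG_1\not\equiv0$ and $W\Delta$ has no
zero in $\CC_\gamma$. The matrices $W$ for which this fails form a
countable union of closed sets, and so a measurable set.

Let $W_1,W_2$ be the rows of $W$. For $W_1$ outside two proper subspaces,
$W_1G_1\not\equiv0$ and $W_1\Delta\not\equiv0$. Then $W_1\Delta$ has at
most countably many zeros $\lambda_j$ in $\CC_\gamma$. Since
$\Delta(\lambda_j)\ne0$, each equation $W_2\Delta(\lambda_j)=0$ confines
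$W_2$ to a proper subspace. Fubini's theorem gives the first assertion.
Applying it with $\gamma=1,2,\dots$ gives the second.
\end{proof}

\begin{corollary}\label{sensors}
Suppose, as in \cite{MT}, that $\Lambda_c=\varnothing$ and that $(A,C_X)$
is observable.

(i) The output \eqref{MTout} admits every rate. So does almost every pair
of linear combinations of its components.

(ii) The output $(w(1,t),C_XX(t))$ admits every rate if
\begin{equation}\label{nonres}
\rank\begin{pmatrix}\lambda-A&-B_1-\lambda B_2\\ C_X&0\end{pmatrix}=n+1
\quad\text{for all }\lambda\in i\pi(\mathbb Z+\tfrac12).
\end{equation}
If \eqref{nonres} fails, it admits no rate.

(iii) The output $X(t)$ admits the rate $\gamma$ if and only if
$(B_3,B_4)\ne0$ and $B(\lambda)\ne0$ for all $\lambda\in\CC_\gamma$.
\end{corollary}

\begin{proof}
In (i) and (ii), one component of $G_1$ equals $1$. A nonzero solution of
\eqref{null} has $\alpha\ne0$ by observability. The sensor $w(1,t)$ then
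forces $\cosh\lambda=0$. In (i), the sensor $w_t(0,t)$ also forces
$\lambda=0$, so $\Lambda_o=\varnothing$. In (ii), we have
$B(\lambda)=B_1+\lambda B_2$ when $\cosh\lambda=0$. So $\Lambda_o$ is the
set of points at which \eqref{nonres} fails, and it lies on the imaginary
axis. In (iii), $G_1(s)=(s-A)^{-1}(B_3+sB_4)$, and \eqref{null} reduces to
$X_0=0$ and $\alpha B(\lambda)=0$. Now apply Theorems \ref{iff} and
\ref{two}.
\end{proof}

\begin{corollary}\label{generic}
Let $n\ge2$ and let $A$ have simple eigenvalues. For almost every
$(B_1,B_2,B_3,B_4)$ the following holds: for almost every
$C\in\R^{2\times n}$, the output $y=CX$ admits every rate.
\end{corollary}

\begin{proof}
Write $B(\lambda)=\mathbf B\phi(\lambda)$, where
$\mathbf B=(B_1,B_2,B_3,B_4)$ and the entire function
$\phi(\lambda)=(1,\lambda,\cosh\lambda,\lambda\cosh\lambda)^T$ never
vanishes. If $\psi$ is a left eigenvector of $A$ for $\lambda$, the
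equation $\psi\mathbf B\phi(\lambda)=0$ confines $\mathbf B$ to a proper
subspace. The eigenvalues are simple, so $\Lambda_c=\varnothing$ for almost
every $\mathbf B$. Next apply the last paragraph of the proof of Theorem
\ref{two} to $\phi$ and the first two rows of $\mathbf B$. It shows that
$B(\cdot)$ has no zero in $\CC$ for almost every $\mathbf B$. Also
$B_3\ne0$ for almost every $\mathbf B$. Corollary \ref{sensors}(iii), with
$C_X=I$, and Theorem \ref{two}(ii) complete the proof.
\end{proof}

\begin{remark}
Take $A=\operatorname{diag}(1,2)$, $B_1=(-3,0)^T$, $B_2=(1,0)^T$,
$B_3=(0,-4)^T$, $B_4=(0,1)^T$ and $y=X$. Then
$B(\lambda)=(\lambda-3,(\lambda-4)\cosh\lambda)^T$ and
$\Lambda_c=\Lambda_o=\varnothing$. Theorem \ref{main} gives any decay rate,
with $q=\dot y$ and no sensor on the string. Yet the ODE does not respond
to $w(0,t)=e^{3t}$ or to $w(1,t)=e^{4t}$. So \eqref{xi} is not strongly
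detectable in the sense of Hautus \cite{Hautus}, and it has no unknown
input observer of its own. The term $H_2(\cN\wh\xi-z)$ in \eqref{obs}
removes this obstruction.
\end{remark}

\begin{remark}
When no velocity is measured, that is, when $D_2=D_4=0$, an unbounded
operation on $y$ is needed for uniform decay even if $F=0$. This is the
familiar compactness obstruction \cite{Gibson}. Indeed, suppose that for
each $T$ the controller satisfies
$\|u\|_{L^2(0,t)}\le M_T\|y\|_{L^2(0,t)}$ for $t\le T$. Start from
$S(0)=(0,(k\pi)^{-1}\cos k\pi x,0)$. By \eqref{Z}, the uncontrolled output
is $O(1/k)$ on $[0,T]$, and so
$|y(t)|\le M_T'(k^{-1}+\|u\|_{L^2(0,t)})$. Gronwall's inequality gives
$\|u\|_{L^2(0,T)}=O(1/k)$. Hence $\|S(T)\|/\|S(0)\|\to1$ as $k\to\infty$,
for every $T$.
\end{remark}

\section{Concluding remarks}

For outputs formed linearly from the ODE state and the four boundary
traces, condition \eqref{H} decides whether the disturbed cascade can be
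driven to zero at the rate $\gamma$. Whenever this is possible, the least
number of scalar measurements is two. For almost every plant with $n\ge2$,
both can be taken from the ODE. The construction combines an inverse of the
finite-dimensional part with the travel-time identity \eqref{string}, and
Lemma \ref{cosh} shows that this inverse exists whenever stabilization is
possible at all. The results assume exact plant matrices and noise-free
measurements, and the controller may differentiate the output up to $n+2$
times. Robustness to measurement noise and to delays in the loop is not
addressed.

\end{document}
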